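# Formulations of almost linear size for the vehicle routing problem with time windows under budget uncertainty

Claude

*Autonomous unpublished manuscript*

KEYWORDS: robust linear programming; budget uncertainty; extended formulation; (max,+) convolution; vehicle routing problem; time windows.

ABSTRACT: This paper studies the size of exact formulations for the vehicle routing problem with time windows when at most $\Gamma$ arcs of each route may be delayed. For $n$ customers and $m$ binary arc variables, the scenario reduction of Agra et al. leaves a formulation that is exponential in $\Gamma$, and the later formulations based on dynamic programming have size of order $m\Gamma$. We give a formulation of size $O(m+n\log^3 n)+n\Gamma^{o(1)}$ whose only integer variables are the arc variables. It rests on a description of the robust feasibility of a route with $L$ arcs, with all windows and travel times as variables, by a linear system of size $L\Gamma^{o(1)}$. For $L\ge2\Gamma$, every such system needs $\Omega(L\log\Gamma)$ inequalities. The main tool is a linear system of almost linear size for the (max,+) convolution with a concave sequence. We also show that, for fixed $\Gamma$, the number of scenarios needed in the worst case is $\Theta(n^\Gamma)$.

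## 1. Introduction

This paper shows that the *vehicle routing problem with time windows* (VRPTW) can be protected against budget uncertainty in the travel times with an almost linear number of additional variables and constraints. The *size* of a linear system is its total number of variables, constraints and nonzero coefficients. We write $n$ for the number of customers, $m$ for the number of binary arc variables, and $\Gamma$ for the budget of [6]. Logarithms are in base 2, and $c$ denotes a sufficiently large absolute constant.

The robust problem was formulated by dualization in [2], which leads to a large layered model. Agra, Christiansen, Figueiredo, Hvattum, Poss and Requejo [3] used instead one copy of the arrival times for each scenario. Their reduction theorem [3, Proposition 4] shows that it is enough to have as many scenarios as the largest single-vehicle projection of the uncertainty polytope has extreme points. For the budget polytope and arc set $A$, they arrive at $\binom{|A|}{\Gamma}$ scenarios, some of which can be discarded by domination. They also check a route with $L$ arcs by a recursion with $O(L\Gamma)$ states [3, Proposition 10].

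Munari et al. [17] turned this kind of recursion into linear constraints. Their model has $\Gamma+1$ time variables per node and a number of constraints proportional to $\Gamma$ per arc, which gives size of order $m\Gamma$. Further models obtained by linearizing recursive equations appear in [9], and in [8] for project scheduling. Recent work [10] addresses separation for general compact convex uncertainty sets. To our knowledge, $O(m\Gamma)$ for the whole problem and $O(L\Gamma)$ for a single route are the best general size bounds available for the budget polytope.

We improve both bounds for the budget polytope with integer $\Gamma\geq1$. Our main result, Theorem 3, is an exact formulation of size
$$O\big(m+n\log^3 n+n\,2^{c\sqrt{\log\Gamma}}\big)$$
that uses the same binary variables as [3]. If $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, this is $O(m)$ for every $\Gamma\le n$, which is the size of the deterministic formulation. The result relies on Theorem 2, which describes the polyhedron of all robustly feasible data of one route by a system of size $O(L\,2^{c\sqrt{\log\Gamma}})$. For $L\ge 2\Gamma$, this is optimal up to a factor $\Gamma^{o(1)}$. We also improve the reduction of [3] within its own framework: $\binom n\Gamma$ scenarios always suffice, and $\binom{n/3}{\Gamma}$ can be necessary.

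The principal new ingredient is Theorem 1, on the (max,+) convolution of an arbitrary sequence with a concave one. This convolution can be computed in linear time by matrix searching [1]. That algorithm chooses its comparisons according to the data, so it does not yield a linear system in which the data are variables. Sorting networks overcome a similar obstacle for the permutahedron [12, 14]. We use a different construction, in which distant blocks of constraints share one recursive subsystem.

The rest of the paper is arranged as follows. Section 2 defines the problem, and Section 3 presents the convolution system. Section 4 treats scenarios, a single route and the whole problem, in this order. Section 5 concludes. Two proofs are deferred to the appendices.

## 2. The robust vehicle routing problem with time windows

Let $G=(N,A)$ be a directed graph with an origin $o$ that no arc enters, a destination $d$ that no arc leaves, and a set $N^*=N\setminus\{o,d\}$ of $n\ge2$ customers. Customer $i$ has a window $[a_i,b_i]\subset\mathbb R_+$. Vehicle $k\in K=\{0,\dots,|K|-1\}$ may use the arcs of a nonempty set $A^k\subseteq A$, and $m=\sum_k|A^k|$. Vehicles leave $o$ at time $0$ and may wait. As in [3], there are no capacities and no deadline at $d$.

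The binary variable $x^k_{ij}$, for $(i,j)\in A^k$, indicates that vehicle $k$ uses arc $(i,j)$. These variables satisfy
$$\sum_{k}\sum_{j}x^k_{ij}=1,\qquad i\in N^*,\tag{1}$$
$$\sum_j x^k_{ij}-\sum_j x^k_{ji}=\begin{cases}1&i=o\\-1&i=d\\0&\text{otherwise,}\end{cases}\qquad i\in N,\ k\in K,\tag{2}$$
where empty rows are omitted. A binary solution consists of one $o$–$d$ route per vehicle and possibly some cycles. We call it a *plan* if it has no cycle.

Let $\bar t,\hat t\ge0$, and let $\Gamma$ be an integer with $1\le\Gamma\le n$. The budget polytope $\mathcal T_\Gamma$ consists of the travel times $t^k_{ij}=\bar t^k_{ij}+\delta^k_{ij}\hat t^k_{ij}$ with $0\le\delta^k_{ij}\le1$ and $\sum_{ij}\delta^k_{ij}\le\Gamma$ for each $k$. A plan is *robust* if its routes meet all windows for every $t\in\mathcal T_\Gamma$. The problem is to minimize a linear function of $x$ over the robust plans.

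Consider now one path with positions $0,\dots,L$, windows $[a_j,b_j]$, and travel time $t_j$ from position $j-1$ to position $j$. The earliest service times are $y_0=a_0$ and $y_j=\max\{a_j,y_{j-1}+t_j\}$. Unfolding this recursion gives, as in [11, 3],
$$y_j=\max_{i\le j}\,(a_i+t_{i+1}+\dots+t_j).$$
The identity holds for travel times of any sign.

Let $\Phi_\gamma(i,j)$ be the largest sum of at most $\gamma$ of the deviations $\hat t_{i+1},\dots,\hat t_j$. The path meets its windows under budget $\Gamma$ if and only if
$$a_i+\sum_{l=i+1}^{j}\bar t_l+\Phi_\Gamma(i,j)\le b_j,\qquad 0\le i\le j\le L.\tag{3}$$
The *route polyhedron* $\mathcal P_{L,\Gamma}$ is the set of real vectors $(a,b,\bar t,\hat t)$ with $\hat t\ge0$ that satisfy (3). An *extended formulation* of a polyhedron is a linear system with auxiliary variables whose solution set projects onto it.

## 3. Convolution with a concave sequence

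Let $f,g,h$ be vectors of variables indexed by $0,\dots,s$, and consider the inequalities
$$f_i+g_j\le h_{i+j},\qquad i,j\ge0,\quad i+j\le s.\tag{4}$$
There are quadratically many of them. The next result replaces them by a much smaller system when $g$ is concave, that is, when $g_{j+1}-g_j$ is nonincreasing in $j$.

**Theorem 1.** *For every $s\ge1$, one can construct in polynomial time a linear system $C_s(f,g,h)$, with auxiliary continuous variables and of size $O(s\,2^{c\sqrt{\log s}})$, that has the following properties.*

1. *Every solution of $C_s(f,g,h)$ satisfies* (4).
2. *If $(f,g,h)$ satisfies* (4) *and $g$ is concave, then $(f,g,h)$ extends to a solution of $C_s(f,g,h)$.*

*Proof:* See Appendix A. ∎

The idea is the following. We cut the matrix of slacks $h_j-f_i-g_{j-i}$ into $R\times R$ cells. Certifying recursively that each cell is nonnegative would save nothing. However, the slack matrix is a nonnegative combination of elementary matrices, each of which needs a recursive certificate only near one diagonal.

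We therefore let all cells on a line transversal to the diagonals share one certificate, which requires only $O(R)$ certificates. A cell far from the diagonal is then charged for a certificate that it does not need. If each certificate is split among lines of six different slopes, the slack of the far cell covers this charge.

## 4. Formulations for the robust VRPTW

### 4.1. Scenarios

We first determine how far scenario reduction can go. A finite set $\mathcal S$ of nonnegative travel time vectors is *exact* if the robust plans are precisely the plans that meet all windows for every $t\in\mathcal S$. As in [3], we do not require $\mathcal S\subseteq\mathcal T_\Gamma$. The lower bound below uses a midpoint argument similar to the hiding sets of [15].

**Proposition 1.** *Every instance has an exact set with at most $\binom n\Gamma$ elements. For every $r\ge\Gamma$, there is an instance with one vehicle and $n=3r$ customers in which every exact set has at least $\binom r\Gamma$ elements.*

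*Proof:* For each $Y\subseteq N^*$ with $|Y|=\Gamma$, take the scenario that fully delays all arcs entering $Y$, for all vehicles, and no other arc. A route enters each customer at most once, so this scenario delays at most $\Gamma$ of its arcs. Hence every robust plan passes all these scenarios. A plan that is not robust violates (3) on some route through the delay of at most $\Gamma$ arcs. It fails the scenario of any $Y$ that contains the heads of these arcs.

For the lower bound, take customers $p_e,q_e,w_e$ for $e=1,\dots,r$, and put $w_0=o$. The arcs are $(w_r,d)$ and those of the paths $w_{e-1},p_e,q_e,w_e$ and $w_{e-1},q_e,p_e,w_e$. A plan is determined by the set $Z$ of indices $e$ for which it takes the second path.

Give $(w_{e-1},p_e)$ nominal time 1 and $(w_{e-1},q_e)$ deviation 2. All other nominal times and deviations are zero, and all windows are $[0,r+\Gamma-1]$. The worst arrival time at $w_r$ is $r-|Z|+2\min\{|Z|,\Gamma\}$. Thus $Z$ is robust if and only if $|Z|\ne\Gamma$.

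A nonnegative scenario $t$ rejects $Z$ exactly when the arrival time $t(Z)$ at $w_r$ exceeds $r+\Gamma-1$. Suppose that $t$ rejects two different $\Gamma$-sets $Z$ and $Z'$, and choose $e\in Z'\setminus Z$. Since
$$t(Z\cup\{e\})+t(Z'\setminus\{e\})=t(Z)+t(Z'),$$
it also rejects a robust plan. An exact set therefore needs a separate scenario for each $\Gamma$-set. ∎

For fixed $\Gamma$, the worst-case number of scenarios is thus $\Theta(n^\Gamma)$, whereas the rules of [3, Section 4.1.2] leave $\Theta(n^{2\Gamma})$ on a complete graph. Proposition 1 also shows that a formulation of polynomial size cannot be based on scenarios alone.

### 4.2. The route polyhedron

Written as linear constraints, the recursion of [3, 17] is an extended formulation of $\mathcal P_{L,\Gamma}$ of size $O(L\Gamma)$. We replace it by a recursion on a binary tree whose steps are convolutions with concave sequences.

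**Theorem 2.** *For $1\le\Gamma\le L$, the polyhedron $\mathcal P_{L,\Gamma}$ has an extended formulation of size $O(L\,2^{c\sqrt{\log\Gamma}})$, which can be constructed in polynomial time. If $L\ge2\Gamma$, every extended formulation of $\mathcal P_{L,\Gamma}$ has at least $\lfloor L/(2\Gamma)\rfloor\log(\Gamma!)$ inequalities.*

*Proof:* The lower bound is proved in Appendix B. For the upper bound, we may assume that $L$ is a power of two, by appending arcs with zero time and zero deviation and repeating the last window.

Using $O(L)$ equations for the prefix sums, introduce $a'_i=a_i-\sum_{l\le i}\bar t_l$ and $b'_i=b_i-\sum_{l\le i}\bar t_l$. Then (3) reads $a'_i+\Phi_\Gamma(i,j)\le b'_j$. We impose $\hat t\ge0$ and $a'\le b'$ directly. We shall use the identity
$$\Phi_\gamma(i,j)=\max_{\gamma_1+\gamma_2=\gamma}\big(\Phi_{\gamma_1}(i,e)+\Phi_{\gamma_2}(e,j)\big),\qquad i\le e\le j.\tag{5}$$

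Take the complete binary tree whose leaves are the arcs, in order. A node $v$ that covers arcs $l+1,\dots,r$ receives the bound $s_v=\min\{\Gamma,r-l\}$ and three vectors of variables $W_v,E_v,D_v$ indexed by $0,\dots,s_v$. Their intended values are
$$W^*_v(\gamma)=\Phi_\gamma(l,r),\qquad E^*_v(\gamma)=\max_{l\le i\le r}\big(a'_i+\Phi_\gamma(i,r)\big),\qquad D^*_v(\gamma)=\max_{l\le j\le r}\big(\Phi_\gamma(l,j)-b'_j\big).$$
For a child $u$ of $v$, an index $\gamma$ with $s_u<\gamma\le s_v$ is read as $s_u$. This agrees with the intended values, because $u$ then has exactly $s_u$ arcs.

For the leaf $v$ of arc $l+1$, we impose $a'_l+\hat t_{l+1}\le b'_{l+1}$ and, for $\gamma\in\{0,1\}$,
$$W_v(\gamma)=\gamma\hat t_{l+1},\quad E_v(\gamma)\ge\max\{a'_l+W_v(\gamma),\,a'_{l+1}\},\quad D_v(\gamma)\ge\max\{W_v(\gamma)-b'_{l+1},\,-b'_l\}.$$
For a node $v$ with left child $u$ and right child $u'$, we impose
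$$C_{s_v}(W_u,W_{u'},W_v),\qquad C_{s_v}(E_u,W_{u'},E_v),\qquad C_{s_v}(D_{u'},W_u,D_v),\tag{6}$$
$$E_v(\gamma)\ge E_{u'}(\gamma),\qquad D_v(\gamma)\ge D_u(\gamma),\qquad 0\le\gamma\le s_v,\tag{7}$$
$$E_u(\gamma)+D_{u'}(s_v-\gamma)\le0,\qquad 0\le\gamma\le s_v.\tag{8}$$

Consider any solution. By (5), (7) and the first part of Theorem 1, induction from the leaves shows that $W_v\ge W_v^*$, $E_v\ge E^*_v$ and $D_v\ge D^*_v$. The inequalities (3) with $j\le i+1$ were imposed directly. For $j\ge i+2$, let $v$ be the lowest node that covers arcs $i+1,\dots,j$, and let $e$ be the position where its children meet. Then $i<e<j$ and $\Phi_\Gamma(i,j)=\Phi_{s_v}(i,j)$. Hence (5) gives
$$a'_i+\Phi_\Gamma(i,j)-b'_j\le\max_\gamma\big(E^*_u(\gamma)+D^*_{u'}(s_v-\gamma)\big),$$
and the right-hand side is at most zero by (8).

Conversely, suppose that (3) holds, and give all vectors their intended values. The leaf constraints and (7) hold, and (8) follows from (3) and (5). By (5), the three triples in (6) satisfy (4). Their middle vectors are concave, being partial sums of nonnegative numbers in nonincreasing order. The second part of Theorem 1 supplies the auxiliary variables.

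At most $1+\log\Gamma$ levels consist of nodes with at most $\Gamma$ arcs, and each such level has size $L\cdot O(2^{O(\sqrt{\log\Gamma})})$. There are $O(L/\Gamma)$ other nodes, each of size $\Gamma\cdot O(2^{O(\sqrt{\log\Gamma})})$. The factor $1+\log\Gamma$ is absorbed in the constant $c$. ∎

The system does not depend on the data of the route. It therefore remains valid when windows, nominal times or deviations are decision variables.

### 4.3. The complete formulation

To apply Theorem 2, we must list the customers in the order prescribed by $x$, using only continuous variables. The first step is to extract the binary digits of an integer from the integer and its square. The lemma below adapts the folding construction of [5, 14], which is applied to points on a parabola in [7].

**Lemma 1.** *Let $u$ be an integer with $0\le u<2^\lambda$, and let $q=u^2$. The system*
$$z_\lambda=u,\qquad z_0=0,\qquad \sum_{l=1}^\lambda(2^l-1)(z_l-z_{l-1})=q,$$
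$$0\le\rho_l\le1,\qquad \rho_l\le z_l-z_{l-1},\qquad 1-\rho_l\le2^l-1-z_l-z_{l-1},\qquad l=1,\dots,\lambda,$$
*has a unique solution. In it, $\rho$ is binary, and the digit of $u$ of weight $2^{l-1}$ equals $\rho_l+\dots+\rho_\lambda$ modulo 2.*

*Proof:* The numbers $e_l=z_l-z_{l-1}$ and $e'_l=2^l-1-z_l-z_{l-1}$ are nonnegative, and $\sum_l e_le'_l=q-u^2=0$. Hence one of $e_l,e'_l$ vanishes for each $l$, which means that $z_{l-1}=\min\{z_l,\,2^l-1-z_l\}$. By downward induction, $z_l$ is an integer in $[0,2^l)$.

If $z_l<2^{l-1}$, then $e_l=0$ and $e'_l\ge1$, so $\rho_l=0$. Otherwise $e'_l=0$ and $e_l\ge1$, so $\rho_l=1$. These values satisfy the system. Thus $\rho_l$ is the leading digit of the $l$-digit number $z_l$, and $z_{l-1}$ consists of the remaining digits, complemented if $\rho_l=1$. This gives the last claim. ∎

**Theorem 3.** *For every instance with the budget polytope $\mathcal T_\Gamma$ and integer $1\le\Gamma\le n$, one can construct in polynomial time a linear system in $x$ and additional continuous variables, of size*
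$$O\big(m+n\log^3n+n\,2^{c\sqrt{\log\Gamma}}\big),$$
*such that a binary vector $x$ extends to a solution if and only if it is a robust plan.*

*Proof:* We start from (1) and (2) and add three groups of constraints. An implication of the form "if $\xi=1$ then a linear equation holds" is written as two big-$M$ inequalities. All quantities involved have explicit bounds, so a valid $M$ is readily computed.

*Keys.* As in the constraints of [16], we number the customers along the routes. Introduce variables $u_j,q_j$ for $j\in N^*$, and impose
$$x^k_{oj}=1\ \Rightarrow\ u_j=kn,\ \ q_j=(kn)^2,$$
$$x^k_{ij}=1\ \Rightarrow\ u_j=u_i+1,\ \ q_j=q_i+2u_i+1\qquad(i\in N^*).$$
These constraints have size $O(m)$, and they are solvable exactly when $x$ has no cycle. In that case $q_j=u_j^2$, and the keys $u_j$ are distinct integers in $[0,n|K|)$. Sorting by key lists the routes one after another, each in its order of visit. Put $\lambda=\lceil\log(n|K|)\rceil$, and add the system of Lemma 1 for every customer.

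*Sorting.* Attach to customer $j$ a record consisting of $a_j$, $b_j$ and the three linear forms
$$\bar t_j=\sum_{k,i}\bar t^k_{ij}x^k_{ij},\qquad \hat t_j=\sum_{k,i}\hat t^k_{ij}x^k_{ij},\qquad \chi_j=\sum_kx^k_{oj}.$$
Thus $\bar t_j$ and $\hat t_j$ are the data of the arc by which $j$ is entered, and $\chi_j=1$ exactly when $j$ is the first customer of a route.

Boolean circuits can be simulated by continuous variables in the standard way. The negation of $\xi$ is $1-\xi$. The conjunction $\zeta$ of $\xi$ and $\eta$ is given by $0\le\zeta\le\min\{\xi,\eta\}$ and $\zeta\ge\xi+\eta-1$. For binary inputs, these constraints force the correct binary output. By Lemma 1, a circuit of size $O(\lambda)$ produces the digits of each key.

We pass the keys and records through Batcher's sorting network [4], which has $O(n\log^2n)$ comparators. At each comparator, a circuit of size $O(\lambda)$ compares the two keys. Implications conditioned on its output, or on the negation of its output, copy the key digits and records to the appropriate wires. For every plan, these constraints have a unique solution, and the outputs are the sorted records.

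The size of this group is $O(m+n\lambda\log^2n)$. If $|K|\le n^2$, the second term is $O(n\log^3n)$. Otherwise it is $O(|K|)=O(m)$.

*Time windows.* Let $H=\max_jb_j$. We form one path with $2n$ arcs, whose position 0 has window $[0,H]$. If the $r$-th sorted record is that of customer $j$, it defines two positions:

- position $2r-1$ has window $[0,H]$ and is entered by an arc with nominal time $-H\chi_j$ and deviation $0$;
- position $2r$ has window $[a_j,b_j]$ and is entered by an arc with nominal time $\bar t_j$ and deviation $\hat t_j$.

These data are linear in the outputs of the network. Using Theorem 2, we require that they belong to $\mathcal P_{2n,\Gamma}$.

Fix any delays, and suppose that the windows up to position $2r-2$ are met. The service time there lies in $[0,H]$. At position $2r-1$ it is reset to $0$ if $\chi_j=1$, and it is unchanged otherwise. By induction, the long path meets all its windows if and only if every route does.

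Delays of total budget $\Gamma$ on the long path use budget at most $\Gamma$ on each route. Conversely, delays of budget $\Gamma$ on one route extend by zero to the long path. The data therefore belong to $\mathcal P_{2n,\Gamma}$ if and only if the plan is robust. ∎

## 5. Conclusion

For the budget polytope, we have replaced the scenario formulation of [3] and the formulations of size $O(m\Gamma)$ by one of size $O(m)+n^{1+o(1)}$. For a route with $L\ge2\Gamma$ arcs, the smallest extended formulation has size between $\Omega(L\log\Gamma)$ and $O(L\,2^{c\sqrt{\log\Gamma}})$. Closing this gap remains open.

These results are asymptotic statements about size. The constants in Theorem 1 are large, we make no claim about the strength of the linear relaxation in Theorem 3, and we report no computational experiments. For small budgets, the recursion of [3, 17] gives the smaller model. Unlike [3, Proposition 4], our construction does not cover arbitrary uncertainty polytopes.

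## Appendix A. Proof of Theorem 1

Write $[s]=\{0,\dots,s-1\}$ and $\xi^+=\max\{\xi,0\}$. In this appendix, intervals are intervals of integers. Let $V_s$ be the space of functions on $[s]^2$ of the form
$$\sigma(i,j)=\alpha(i)+\beta(j)+\gamma(j-i).$$
In a linear system, such a function is represented by a triple $(\alpha,\beta,\gamma)$ of $4s-1$ variables. We call $\sigma$ *plain* if it has a representation with $\alpha,\beta,\gamma\ge0$.

### A.1. A recursive cone

Fix an integer $R\ge2$. We define cones $\mathcal K_s\subseteq V_s$ for $s=1,R,R^2,\dots$, starting from $\mathcal K_1=\mathbb R_+$.

Let $s=Rw$. A *cell* is a pair $(I,J)\in\mathbb Z^2$. For $\sigma\in V_s$ and $(I,J)\in[R]^2$, define $\sigma_{IJ}\in V_w$ by $\sigma_{IJ}(i,j)=\sigma(Iw+i,Jw+j)$. For $\theta=1,\dots,6$, put
$$v_\theta=8\,(\theta,\ \theta-7).$$
The *$\theta$-line* through a cell is $\ell_\theta(I,J)=(I,J)+\mathbb Zv_\theta$.

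We declare that $\sigma\in\mathcal K_s$ if one can choose a function $\tau_\ell\in\mathcal K_w$ for each line $\ell$ meeting $[R]^2$ so that
$$\sigma_{IJ}-\sum_{\theta=1}^6\tau_{\ell_\theta(I,J)}\ \text{ is plain for every }(I,J)\in[R]^2.\tag{9}$$

**Lemma 2.** *The set $\mathcal K_s$ is a polyhedral cone of nonnegative functions. It contains all plain functions and is closed under the transposition $\sigma(i,j)\mapsto\sigma(j,i)$. For $s=R^D$, the triples that represent its elements have an extended formulation of size $O(336^DR\,s)$.*

*Proof:* We argue by induction. Nonnegativity follows from (9), and plain functions are obtained with all $\tau_\ell=0$. Exchanging the two coordinates maps $v_\theta$ to $-v_{7-\theta}$. It therefore permutes the lines, which gives closure under transposition.

Suppose that a triple represents the zero function. Taking mixed differences in $i$ and $j$ shows that $\gamma$ is affine, and then $\alpha$ and $\beta$ are affine too. Consequently, $(\alpha,\beta,\gamma)$ represents a plain function if and only if there are scalars $\kappa_0,\kappa_1,\kappa_2$ such that, for all indices,
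$$\alpha(i)+\kappa_0i+\kappa_1\ge0,\qquad\beta(j)-\kappa_0j+\kappa_2\ge0,\qquad\gamma(e)+\kappa_0e-\kappa_1-\kappa_2\ge0.$$
Thus (9) is expressed by a system of size $O(w)$ for each cell.

A $\theta$-line meeting $[R]^2$ has a cell $(I,J)\in[R]^2$ with $(I,J)-v_\theta\notin[R]^2$. Such a cell satisfies $I<8\theta$ or $J\ge R-8(7-\theta)$. Hence there are at most $56R$ lines for each $\theta$, and at most $336R$ in total. The size $S(s)$ of the system satisfies
$$S(Rw)\le336R\,S(w)+O(R^2w),$$
which gives the bound. ∎

### A.2. Elementary functions

For $z\in\mathbb Z$ and a finite set $U\subset\mathbb Z$, let $F_U(p)=|U\cap(-\infty,p]|$ and
$$\varphi_{z,U}(i,j)=F_U(j-z)-F_U(i)+\min\{2|U|,\ (i-j+z)^+\}.$$
We call these functions *elementary*. They are nonnegative, because $F_U(p)-F_U(q)\le\min\{|U|,(p-q)^+\}$. Translating $i$ or $j$ by an integer turns an elementary function into another one.

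**Lemma 3.** *The restriction of every elementary function to $[s]^2$ belongs to $\mathcal K_s$.*

*Proof:* The case $s=1$ is nonnegativity. Let $s=Rw$, and fix $z$ and $U$. For any cell $(I,J)\in\mathbb Z^2$ and $(i,j)\in[w]^2$, put
$$p=Iw+i,\qquad q=Jw+j-z,\qquad \Delta=(J-I)w-z.$$
Then $p$ ranges over $P=[Iw,Iw+w-1]$, $q$ ranges over $P+\Delta$, and $p-q$ depends only on $j-i$. On this cell, the function is
$$\varphi=F_U(q)-F_U(p)+\min\{2|U|,(p-q)^+\}.$$
We call the cell *near* if $|\Delta|<7w$, and *far* otherwise.

*Near cells.* Let $B$ be the smallest interval containing $P$ and $P+\Delta$, so that $|B|<8w$. Put $\mu=\min\{|B\cap U|,|B\setminus U|\}$. We claim that there is $T\in\mathcal K_w$ such that
$$\varphi-T\quad\text{and}\quad3\mu-T\quad\text{are plain.}\tag{10}$$

If $|B\cap U|\le|B\setminus U|$, take
$$T=F_{B\cap U}(q)-F_{B\cap U}(p)+\min\{2\mu,(p-q)^+\}.$$
This function is elementary, so it belongs to $\mathcal K_w$ by induction. Since $p,q\in B$ and $\mu\le|U|$, the difference $\varphi-T$ is a nonnegative function of $p-q$. Moreover,
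$$3\mu-T=\big(\mu-F_{B\cap U}(q)\big)+F_{B\cap U}(p)+\big(2\mu-\min\{2\mu,(p-q)^+\}\big)$$
is plain.

Otherwise $2|U|>|B|>|p-q|$, so the minimum in $\varphi$ equals $(p-q)^+$. Passing to the complement of $U$ in $B$ gives
$$\varphi=F_{B\setminus U}(p)-F_{B\setminus U}(q)+(q-p)^+.$$
Take $T=F_{B\setminus U}(p)-F_{B\setminus U}(q)+\min\{2\mu,(q-p)^+\}$. This is the transpose of an elementary function, so $T\in\mathcal K_w$ by induction and Lemma 2. Both statements in (10) follow as before.

*Far cells.* Let $Y$ be the set of integers strictly between $P$ and $P+\Delta$, and put $\omega=\min\{|Y\cap U|,|Y\setminus U|\}$. We claim that
$$\varphi-\omega/2\quad\text{is plain.}\tag{11}$$
There are three cases.

1. Suppose that $\Delta\ge7w$. Then $p<q$ and $\varphi=|(p,q]\cap U|$. Splitting $(p,q]$ into its parts in $P$, $Y$ and $P+\Delta$ shows that $\varphi-|Y\cap U|$ is plain.

2. Suppose that $\Delta\le-7w$ and $2|U|\ge|\Delta|+w$. Then $0<p-q<2|U|$ and $\varphi=|(q,p]\setminus U|$. The same splitting shows that $\varphi-|Y\setminus U|$ is plain.

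3. Suppose that $\Delta\le-7w$ and $2|U|<|\Delta|+w$. Then $p-q>|\Delta|-w\ge\frac34(|\Delta|+w)>\frac32|U|$. Hence
$$\varphi-\tfrac12|U|=F_U(q)+\big(|U|-F_U(p)\big)+\big(\min\{2|U|,p-q\}-\tfrac32|U|\big)$$
is plain, and $|U|\ge\omega$.

*Choice of the $\tau_\ell$.* A step $v_\theta$ decreases $\Delta$ by $56w$, so each line contains at most one near cell. If $\ell$ contains one, put $\tau_\ell=T/6$, where $T$ is the function of that cell. The near cell need not lie in $[R]^2$. If $\ell$ contains none, put $\tau_\ell=0$. It remains to verify (9).

For a near cell, the six lines contribute $T$ in total, and (10) applies.

Consider a far cell $(I,J)$. The cell $(I,J)+rv_\theta$ is near exactly when $\Delta^*=\Delta-56rw$ satisfies $|\Delta^*|<7w$. This condition does not depend on $\theta$. If no integer $r$ satisfies it, all six functions $\tau_\ell$ vanish, and (11) suffices.

Otherwise $r$ is unique and nonzero. Let $B_0$ be the smallest interval containing $P$ and $P+\Delta^*$, and put
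$$B_\theta=B_0+8\theta rw,\qquad\theta=0,\dots,7.$$
For $1\le\theta\le6$, this is the interval $B$ of the near cell on $\ell_\theta(I,J)$. Denote the corresponding $T$ and $\mu$ by $T_\theta$ and $\mu_\theta$.

Since $|B_0|<8w$, the intervals $B_0,\dots,B_7$ are disjoint and lie in monotone order. Also $P\subseteq B_0$ and $P+\Delta\subseteq B_7$. Therefore $B_1,\dots,B_6$ are disjoint subsets of $Y$, and $\sum_{\theta=1}^6\mu_\theta\le\omega$. Now
$$\varphi-\frac16\sum_{\theta=1}^6T_\theta=\Big(\varphi-\frac\omega2\Big)+\frac16\sum_{\theta=1}^6(3\mu_\theta-T_\theta)+\frac12\Big(\omega-\sum_{\theta=1}^6\mu_\theta\Big).$$
Every term on the right is plain, by (10) and (11). This proves (9). ∎

### A.3. Decomposition into elementary functions

The next proof uses the classical staircase structure of transportation problems with Monge costs [13].

**Lemma 4.** *If $\sigma(i,j)=\alpha(i)+\beta(j)+\gamma(j-i)$ is nonnegative on $[s]^2$ and $\gamma$ is convex, then $\sigma\in\mathcal K_s$.*

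*Proof:* Let $s\ge2$. Since $\mathcal K_s$ is closed, we may add $\varepsilon(j-i)^2$ and assume that $\gamma$ is strictly convex. Fix $\gamma$, normalize $\alpha(0)=0$, and consider the polyhedron of all $(\alpha,\beta)$ for which $\sigma\ge0$. It contains no line. Its recession directions satisfy $\alpha(i)+\beta(j)\ge0$ for all $i,j$, so they represent plain functions. It therefore suffices to treat its vertices.

Let $Z=\{(i,j):\sigma(i,j)=0\}$ at a vertex. Then $\sigma$ is the only function of the given form, with this $\gamma$, that vanishes on $Z$. Moreover, $Z$ contains no two points $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$. Indeed, strict convexity would give
$$\sigma(i,j')+\sigma(i',j)<\sigma(i,j)+\sigma(i',j')=0.$$

For $|z|\le s-2$, define
$$U_z=\bigcup_{(i,j)\in Z}(j-z,\,i],\qquad\psi_z(i,j)=F_{U_z}(j-z)-F_{U_z}(i)+(i-j+z)^+.$$
We claim that $\psi_z$ vanishes on $Z$. Let $(i,j)\in Z$. If $j-z\le i$, the claim follows from $(j-z,i]\subseteq U_z$. If $j-z>i$, it suffices to show that $(i,j-z]$ is disjoint from $U_z$. A common point with $(j'-z,i']$, where $(i',j')\in Z$, would give $i<i'$ and $j>j'$, which is impossible.

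Put $\kappa_z=\gamma(z+1)-2\gamma(z)+\gamma(z-1)\ge0$. The function $e\mapsto\gamma(e)-\sum_z\kappa_z(z-e)^+$ has zero second differences, so it is affine. Hence $\sum_z\kappa_z\psi_z$ has the form $\alpha'(i)+\beta'(j)+\gamma(j-i)$. It vanishes on $Z$, so it equals $\sigma$. Finally,
$$\psi_z=\varphi_{z,U_z}+\big(i-j+z-2|U_z|\big)^+$$
is the sum of an elementary function and a plain function. Lemmas 2 and 3 give $\sigma\in\mathcal K_s$. ∎

### A.4. The system $C_s$

Given $s\ge1$, put $D=\lceil\sqrt{\log(s+1)}\rceil$, $R=2^D$ and $s'=R^D$. Then $s+1\le s'\le4^D(s+1)$. Using auxiliary variables, extend $f$ and $h$ to the index set $[s']$, and extend $g$ to the indices $e$ with $|e|<s'$. Let $C_s(f,g,h)$ be the system of Lemma 2 which states that
$$\sigma(i,j)=h_j-f_i-g_{j-i}$$
belongs to $\mathcal K_{s'}$. Its size is $O(336^DR\,s')=O(s\,2^{c\sqrt{\log s}})$, and the recursion (9) constructs it in polynomial time. Every solution has $\sigma\ge0$, which implies (4).

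Conversely, let $g$ be concave and let (4) hold. Continue $g$ to the right with its last slope, and put $g_e=g_0+Me$ for $e<0$. For large $M$, the extended sequence is concave and $\sigma(i,j)\ge0$ for all $i,j\le s$. Next choose the values $f_i$ with $i>s$ small enough, and then the values $h_j$ with $j>s$ large enough, so that $\sigma\ge0$ on $[s']^2$. Lemma 4 gives $\sigma\in\mathcal K_{s'}$. ∎

## Appendix B. Proof of the lower bound in Theorem 2

We exhibit a product of permutahedra as an affine section of $\mathcal P_{L,\Gamma}$, and then count faces as in [12]. Put $\nu=\lfloor L/(2\Gamma)\rfloor$. For $0\le e<\Gamma$, let $\pi_e=\Gamma+(\Gamma-1)+\dots+(e+1)$. By [18], the permutahedron of order $\Gamma$ consists of the vectors in $\mathbb R^\Gamma$ with sum $\pi_0$ whose $\Gamma-e$ largest entries add up to at most $\pi_e$ for every $e$.

Set all nominal times to zero. For $g=0,\dots,\nu-1$, group $g$ consists of the positions $2\Gamma g,\dots,2\Gamma g+2\Gamma-1$ and the arcs that leave them. Its data are as follows.

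- The first $\Gamma$ deviations form a free vector $\xi^g$ with sum $\pi_0$, and the other $\Gamma$ deviations equal $\Gamma$.
- All windows open at $g\Gamma^2$.
- The first $\Gamma$ windows close at $(g+1)\Gamma^2$. For $0\le e<\Gamma$, the window at position $2\Gamma g+\Gamma+e$ closes at $g\Gamma^2+e\Gamma+\pi_e$.

All remaining deviations are zero, and all remaining windows are $[\nu\Gamma^2,\nu\Gamma^2]$.

Inequality (3) for $i=2\Gamma g$ and $j=2\Gamma g+\Gamma+e$ implies that the $\Gamma-e$ largest entries of $\xi^g$ add up to at most $\pi_e$. So each $\xi^g$ lies in the permutahedron.

Conversely, suppose that each $\xi^g$ lies in the permutahedron. Then all deviations lie in $[0,\Gamma]$, and $\Phi_\Gamma\le\Gamma^2$. This proves (3) when $i$ lies in a group and $j$ lies beyond that group or among its first $\Gamma$ positions. For $j=2\Gamma g+\Gamma+e$ and $i$ in group $g$, we have $\Phi_\Gamma(i,j)\le e\Gamma+\pi_e$, as required. The inequalities with $i\ge2\Gamma\nu$ are trivial.

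The section is thus a product of $\nu$ permutahedra, and it has $(\Gamma!)^\nu$ vertices. An extended formulation of $\mathcal P_{L,\Gamma}$ with $r$ inequalities gives one of the section by adding equations. The polyhedron so defined has at most $2^r$ nonempty faces, and the preimages of distinct vertices are distinct nonempty faces. Hence $r\ge\nu\log(\Gamma!)$. ∎

## References

1. A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, *Geometric applications of a matrix-searching algorithm*, Algorithmica **2** (1987), 195–208.
2. A. Agra, M. Christiansen, R. Figueiredo, L. M. Hvattum, M. Poss, and C. Requejo, *Layered formulation for the robust vehicle routing problem with time windows*, Proceedings of the 2nd International Symposium on Combinatorial Optimization, 2012.
3. A. Agra, M. Christiansen, R. Figueiredo, L. M. Hvattum, M. Poss, and C. Requejo, *The robust vehicle routing problem with time windows*, Preprint 12–14, Departamento de Matemática, Universidade de Coimbra, 2012.
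4. K. E. Batcher, *Sorting networks and their applications*, AFIPS Spring Joint Computer Conference, 1968, 307–314.
5. A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research **26** (2001), 193–205.
6. D. Bertsimas and M. Sim, *The price of robustness*, Operations Research **52** (2004), 35–53.
7. Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich, *Small extended formulations for cyclic polytopes*, arXiv:1401.8138.
8. M. Bold and M. Goerigk, *A compact reformulation of the two-stage robust resource-constrained project scheduling problem*, arXiv:2004.06547.
9. R. Campos, L. C. Coelho, and P. Munari, *New formulations for the robust vehicle routing problem with time windows under demand and travel time uncertainty*, OR Spectrum, published online in 2024.
10. R. A. de Campos, L. C. Coelho, and P. Munari, *Polynomial time separation algorithms for robust vehicle routing under travel-time uncertainty*, Report CIRRELT-2026-15, 2026.
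11. M. Chardy and O. Klopfenstein, *Handling uncertainties in vehicle routing problems through data preprocessing*, Transportation Research Part E **48** (2012), 667–683.
12. M. X. Goemans, *Smallest compact formulation for the permutahedron*, Mathematical Programming **153** (2015), 5–11.
13. A. J. Hoffman, *On simple linear programming problems*, Proceedings of Symposia in Pure Mathematics **7** (1963), 317–327.
14. V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, arXiv:1011.3597.
15. V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Mathematical Programming **154** (2015), 407–425.
16. C. E. Miller, A. W. Tucker, and R. A. Zemlin, *Integer programming formulation of traveling salesman problems*, Journal of the ACM **7** (1960), 326–329.
17. P. Munari, A. Moreno, J. De La Vega, D. Alem, J. Gondzio, and R. Morabito, *The robust vehicle routing problem with time windows: compact formulation and branch-price-and-cut method*, Transportation Science **53** (2019), 1043–1066.
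18. R. Rado, *An inequality*, Journal of the London Mathematical Society **27** (1952), 1–6.
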